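# A short proof that weak regularity and Mordukhovich regularity coincide in finite dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short direct proof of Jourani's theorem that a function on a finite dimensional space is weakly regular at a point if and only if it is Mordukhovich regular there. The proof uses only the definitions and a finite net of subgradients. An example shows that the equivalence fails in every infinite dimensional Asplund space. We also reprove the weak regularity of amenable functions, under Jourani's qualification and normal compactness conditions, without the calculus of limiting subdifferentials.

**Mathematics Subject Classifications:** 49J52, 46N10.

**Key words:** Fréchet subdifferential, weak regularity, Mordukhovich regularity, amenability.

## 1 Introduction

The prox-regular functions of Poliquin and Rockafellar [9] satisfy the subgradient inequality of convex analysis locally, up to a quadratic error. Jourani [4] studied a weaker requirement, called weak regularity. It fixes the base point and allows any error of order $o(t)$, provided that one error serves all the subgradients near a given one. His central characterization [4, Theorem 4.2] says that in finite dimension this property is equivalent to Mordukhovich regularity.

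The proof in [4], which is the only earlier one we know, has two stages. The first obtains a uniform estimate by contradiction. It extracts convergent sequences of directions and of subgradients, uses the closedness of the subdifferential, and compares two bounds on a directional difference quotient. The second stage [4, Theorem 4.1], modelled on Spingarn [10], converts the estimate into an error function through three auxiliary functions.

Our purpose is to replace both stages by one observation: finitely many Fréchet subgradients satisfy their inequalities on a common ball, and the triangle inequality passes from a finite net to a bounded set of subgradients. No sequences, directional derivatives or closedness properties are needed. The device is the classical one from the Arzelà–Ascoli theorem, and defining the error function as a supremum is standard (compare [4, 10]). A related covering argument for prox-regular functions, where local uniformity is part of the hypothesis, is given by Benko and Rockafellar [1, Proposition 2.6].

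We also treat the theorem that amenable functions are weakly regular [4, Theorem 8.1]. Its original proof quotes the chain rule for limiting subdifferentials in Asplund spaces, which is developed in [7] from the extremal principle. Ours uses Ekeland's principle and convex analysis instead, and proves the part of the chain rule that it needs. The gain here is in the prerequisites rather than in printed length. The other sufficient conditions in [4] and its results on epi-Lipschitz sets are not considered.

Sections 2 and 3 fix the notation and the background. Section 4 contains the proof of the main theorem, two corollaries and an example. Section 5, which does not depend on these results, is devoted to amenability.

## 2 Notations

All spaces are real Banach spaces. We write $X^*$ for the dual of $X$, $B(x,r)$ for a closed ball, and $A^*$ for the adjoint of an operator $A$. The distance to a set $C$ is $d_C$. Its indicator function $\psi_C$ equals $0$ on $C$ and $+\infty$ elsewhere. Products carry the sum norm, so their duals carry the maximum norm. A space is *Asplund* if each of its separable subspaces has a separable dual.

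## 3 Background from nonsmooth analysis

Let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x_0$. A functional $x^*$ belongs to the *Fréchet subdifferential* $\partial_Ff(x_0)$ if for every $\varepsilon>0$ there is $\delta>0$ such that

$$\langle x^*,x-x_0\rangle\le f(x)-f(x_0)+\varepsilon\|x-x_0\|\qquad\forall x\in B(x_0,\delta).\tag{1}$$

The *limiting subdifferential* $\partial f(x_0)$ consists of the weak-star limits of sequences $x_k^*\in\partial_Ff(x_k)$ with $x_k\to x_0$ and $f(x_k)\to f(x_0)$. Constant sequences show that $\partial_Ff(x_0)\subset\partial f(x_0)$. When equality holds, $f$ is *Mordukhovich regular* at $x_0$.

The normal cones $N_F(C,x_0)$ and $N(C,x_0)$ are the corresponding subdifferentials of $\psi_C$. For convex $C$, both equal the normal cone of convex analysis. A set $C$ is *normally sequentially compact* at $x_0$ if $\|x_k^*\|\to0$ whenever $x_k\in C$, $x_k\to x_0$, $x_k^*\in N_F(C,x_k)$ and $x_k^*\to0$ weak-star.

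The following classical facts are used only in Section 5. See [8, 11] for (a)–(c) and [3, Chapter XIII] for (d).

**(a) Ekeland's principle.** Let $\theta\ge0$ be continuous on $B(x,r)$, with $\theta(x)\le\varepsilon r$ and $\varepsilon,r>0$. Then some $u\in B(x,r/2)$ minimizes $\theta+2\varepsilon\|\cdot-u\|$ on $B(x,r)$.

**(b) Brøndsted–Rockafellar theorem.** Let $E$ be closed and convex, with $0\in E$. If $\varepsilon>0$ and $\sup_{z\in E}\langle\xi,z\rangle\le\varepsilon^2$, there are $z\in E$ and $\eta\in N(E,z)$ with $\|z\|\le\varepsilon$ and $\|\eta-\xi\|\le\varepsilon$.

**(c) Convex calculus.** Let $q$ be continuous and convex, $T$ a bounded linear operator, and $\varepsilon>0$. If $h\mapsto q(p+Th)+\varepsilon\|h\|$ has a local minimum at $0$, then $\|T^*\xi\|\le\varepsilon$ for some $\xi\in\partial q(p)$. Moreover, if $E$ is nonempty, closed and convex and $p\notin E$, every element of $\partial d_E(p)$ has norm one.

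**(d) Sequential compactness.** Every bounded sequence in the dual of an Asplund space has a weak-star convergent subsequence.

## 4 Weak regularity: The finite dimensional characterization

Let $\mathcal F$ be the set of functions $\varphi:\mathbb R\to\mathbb R_+$ such that $\varphi(0)=0$ and $\varphi(t)/t\to0$ as $t\to0$.

**Definition 4.1** ([4]) *The function $f$ is weakly regular (WR) at $x_0$ if for each $x^*\in\partial f(x_0)$ there are $\varphi\in\mathcal F$ and $s>0$ such that*

$$\langle y^*,x-x_0\rangle\le f(x)-f(x_0)+\varphi(\|x-x_0\|)\tag{2}$$

*for all $x\in X$ and $y^*\in\partial f(x_0)$ with $\|x-x_0\|<s$ and $\|y^*-x^*\|<s$.*

A set is WR, or Mordukhovich regular, when its indicator function is.

**Theorem 4.1** *Let $X$ be finite dimensional and let $f:X\to\mathbb R\cup\{+\infty\}$ be finite at $x_0$. The following are equivalent:*

*i) $f$ is Mordukhovich regular at $x_0$;*

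*ii) $f$ is WR at $x_0$.*

**Proof.** We may assume that $x_0=0$ and $f(0)=0$.

*ii) ⟹ i).* For $x^*\in\partial f(0)$, inequality (2) with $y^*=x^*$ gives (1).

*i) ⟹ ii).* Let $x^*\in\partial f(0)$, and put $K=\partial f(0)\cap B(x^*,1)$ and

$$\omega(t)=\sup\{\langle y^*,x\rangle-f(x):\ y^*\in K,\ \|x\|\le|t|\}\in[0,+\infty].$$

Let $\varepsilon>0$. As $K$ is bounded and $X^*$ is finite dimensional, $K$ is covered by finitely many balls $B(y_i^*,\varepsilon)$ with $y_i^*\in K$. By *i)*, each $y_i^*$ satisfies (1) with some $\delta_i>0$. Put $\delta=\min_i\delta_i$. For $y^*\in B(y_i^*,\varepsilon)$ and $\|x\|\le\delta$,

$$\langle y^*,x\rangle-f(x)\le\langle y_i^*,x\rangle-f(x)+\varepsilon\|x\|\le2\varepsilon\|x\|.$$

Hence $\omega(t)\le2\varepsilon|t|$ for $|t|\le\delta$. Since $\varepsilon$ is arbitrary, $\varphi=\min(\omega,1)$ belongs to $\mathcal F$ and equals $\omega$ near $0$. For small $s$, (2) now holds by the definition of $\omega$. ◇

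Lower semicontinuity, which is assumed in [4], was not used. Taking $f=\psi_C$ gives the version for sets.

**Corollary 4.1** *A subset of a finite dimensional space is WR at one of its points if and only if it is Mordukhovich regular there.*

The dimension served only to cover $K$, so the same proof gives more.

**Corollary 4.2** *The equivalence in Theorem 4.1 holds in any Banach space, provided that the bounded subsets of $\partial f(x_0)$ are totally bounded in norm. This is the case when $\partial f(x_0)$ is norm compact or lies in a finite dimensional subspace.*

Example 2 of [4] addresses the failure of the equivalence in a Hilbert space. A simpler set, familiar as a test case for tangent and normal cones, works in every infinite dimensional Asplund space.

**Example 1** Let $X$ be such a space. Choose a separable infinite dimensional subspace $V$, a dense sequence $(v_j^*)$ in $V^*$, and unit vectors $e_n\in V$ annihilated by $v_1^*,\dots,v_n^*$. Then $e_n\to0$ weakly. Consider the compact set

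$$C=\{0\}\cup\{e_n/n:\ n\ge1\}.$$

Since $\langle x^*,e_n\rangle\to0$ for every $x^*$, we have $N_F(C,0)=X^*$. So $C$ is Mordukhovich regular at $0$.

Suppose that (2) holds for $f=\psi_C$, $x_0=0$ and $x^*=0$. Take $y_n^*$ with $\|y_n^*\|=\langle y_n^*,e_n\rangle=s/2$. Then $s/2\le n\varphi(1/n)$ for large $n$, which is impossible for $\varphi\in\mathcal F$. Hence $C$ is not WR at $0$.

## 5 Weak regularity from amenability: A direct proof

**Definition 5.1** ([4]) *A function $f$, finite at $x_0$, is amenable at $x_0$ if $f=g\circ F$ near $x_0$, where $Y$ is Asplund, $F:X\to Y$ is strictly differentiable at $x_0$ with derivative $A$, the function $g:Y\to\mathbb R\cup\{+\infty\}$ is convex and lower semicontinuous, and*

$$y^*\in N(\operatorname{dom}g,F(x_0)),\quad A^*y^*=0\quad\Longrightarrow\quad y^*=0,\tag{3}$$

$$\operatorname{epi}g\ \text{ is normally sequentially compact at }\ (F(x_0),f(x_0)).\tag{4}$$

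Strict differentiability means that the Lipschitz constant of $F-A$ on $B(x_0,r)$ tends to $0$ with $r$. In [4] the space $X$ is also Asplund. Here it may be any Banach space.

**Theorem 5.1** *If $f$ is amenable at $x_0$, there are $c>0$ and a neighbourhood $U$ of $x_0$ such that*

$$\langle x^*,x-x_0\rangle\le f(x)-f(x_0)+c(1+\|x^*\|)\,\|F(x)-F(x_0)-A(x-x_0)\|\tag{5}$$

*for all $x\in U$ and $x^*\in\partial f(x_0)$. In particular, $f$ is WR at $x_0$.*

After translations we may assume that $x_0=0$, $F(0)=0$ and $g(0)=0$. Put $E=\operatorname{epi}g$ and $\sigma(\xi)=\sup_{z\in E}\langle\xi,z\rangle$. The function $\sigma$ is nonnegative, positively homogeneous and weak-star lower semicontinuous.

We need one lemma. It extends the normalization argument of [4, Lemma 8.1 ii)] from normals to arbitrary functionals.

**Lemma 5.1** *Under (3) and (4), there is $c>0$ such that*

$$\|\xi\|\le c\big(\|A^*y^*\|+|\lambda|+\sigma(\xi)\big)\qquad\forall\,\xi=(y^*,-\lambda)\in Y^*\times\mathbb R.\tag{6}$$

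**Proof.** Otherwise there are unit vectors $\xi_n$ for which all three terms on the right tend to $0$. By (d), we may assume that $\xi_n\to(y^*,0)$ weak-star. Then $A^*y^*=0$ and $\sigma(y^*,0)=0$. The latter means that $y^*\in N(\operatorname{dom}g,0)$, so $y^*=0$ by (3).

By (b), there are $z_n\to0$ in $E$ and $\eta_n\in N(E,z_n)$ with $\|\eta_n-\xi_n\|\to0$. Thus $\eta_n\to0$ weak-star while $\|\eta_n\|\to1$, contrary to (4). ◇

The idea of the next proof is to lower an optimal level slightly and apply Ekeland's principle to the resulting infeasibility. It comes from Clarke's proof of the multiplier rule [2]. Measuring the infeasibility by the distance to a convex set is standard in optimal control [5]. For chain rules and multiplier bounds under metric subregularity, see Mohammadi and Mordukhovich [6].

**Proof of Theorem 5.1.** Let $U=B(0,\rho)$ be a ball on which $f=g\circ F$ and $F$ is Lipschitz. Let $x^*\in\partial f(0)$, and take $x_k$, $x_k^*$ as in the definition of $\partial f(0)$. By the uniform boundedness principle, $M=\sup_k\|x_k^*\|$ is finite.

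For large $k$, let $\varepsilon_k$ be $1/k$ plus the Lipschitz constant of $F-A$ on $B(x_k,1/k)\subset U$. Then $\varepsilon_k\to0$. Applying (1) at $x_k$ with $\varepsilon_k/2$, we find $0<r_k\le1/k$ such that

$$f(x)>a_k(x):=f(x_k)+\langle x_k^*,x-x_k\rangle-\varepsilon_kr_k\qquad\forall x\in B(x_k,r_k).$$

The function $\theta_k(x)=d_E(F(x),a_k(x))$ is therefore positive on this ball, and $\theta_k(x_k)\le\varepsilon_kr_k$. Let $u_k\in B(x_k,r_k/2)$ be given by (a), and put $p_k=(F(u_k),a_k(u_k))$. Then $p_k\notin E$ and $p_k\to0$.

For $\|h\|\le r_k/2$, replacing $F(u_k+h)$ by $F(u_k)+Ah$ changes $\theta_k(u_k+h)$ by at most $\varepsilon_k\|h\|$. So the convex function

$$h\mapsto d_E\big(p_k+(Ah,\langle x_k^*,h\rangle)\big)+3\varepsilon_k\|h\|$$

has a local minimum at $0$. By (c), there is a unit vector $\xi_k=(y_k^*,-\lambda_k)\in\partial d_E(p_k)$ with

$$\|A^*y_k^*-\lambda_kx_k^*\|\le3\varepsilon_k.$$

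For $z\in E$ we have $\langle\xi_k,z-p_k\rangle\le-d_E(p_k)\le0$, so $\sigma(\xi_k)\le\|p_k\|$.

By (d), we may assume that $\xi_k\to(y^*,-\lambda)$ weak-star. Then $A^*y^*=\lambda x^*$ and $\sigma(y^*,-\lambda)=0$. As $(0,1)\in E$, we have $\lambda\ge0$. In fact $\lambda>0$, because (6) gives

$$1\le c\big(3\varepsilon_k+(M+1)|\lambda_k|+\|p_k\|\big).$$

Put $v^*=y^*/\lambda$. Then $A^*v^*=x^*$ and $\sigma(v^*,-1)=0$, so $\langle v^*,\cdot\rangle\le g$. A second use of (6) gives $\|v^*\|\le c(1+\|x^*\|)$. Hence, for $x\in U$,

$$\langle x^*,x\rangle=\langle v^*,F(x)\rangle+\langle v^*,Ax-F(x)\rangle\le f(x)+c(1+\|x^*\|)\,\|F(x)-Ax\|.$$

This is (5), with $c$ and $U$ independent of $x^*$. Applying it to the subgradients within distance $1$ of $x^*$, we obtain (2) with $s=\min(1,\rho)$ and

$$\varphi(t)=c(2+\|x^*\|)\sup\{\|F(x)-Ax\|:\ \|x\|\le\min(|t|,\rho)\}.$$

This function belongs to $\mathcal F$ because $A$ is the derivative of $F$ at $0$. ◇
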